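# When one validation day is enough to calibrate a ride-hailing admission threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned spatial opportunity cost admission (Mo, Zhou, Zhang, and Yang 2026) accepts a ride when its fraction in a regularized rolling plan reaches a threshold chosen on validation days. Its guarantees require many days of data, although its main experiments validate on two. We ask whether a large fleet can take the place of a large sample. Fix the network and the horizon, and let piecewise constant Poisson demand grow in proportion to the fleet size $C$. We prove that revenue per vehicle converges to a continuous function of the threshold, uniformly on any compact subset of $(0,1)$ that avoids certain reward ties. For almost all rewards, only finitely many thresholds are ties. On such a set, one day used for both forecasting and validation loses $o(C)$ against the best threshold with known demand. No margin condition or nondegeneracy of the plan is needed. The main step is a uniqueness theorem for the discontinuous, delayed dynamics that the policy generates. Two constructions with exact forecasts show the limits of this result. At a tie, revenue per vehicle can remain random on a fixed three-region network. With $O(\log C)$ regions and intervals, selecting between two thresholds by replaying $D$ days can lose order $C/\sqrt D$ for arbitrarily large fleets.

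## 1. Introduction

A ride-hailing operator can tune an admission rule by replaying past days under several settings and keeping the setting that earns the most. Comparable days are scarce, but each day contains many requests. Whether one busy day counts as a single observation or as a large sample depends on the rule. Every dispatch changes the later fleet state, so random differences between days may cancel or compound.

We study this issue for learned spatial opportunity cost admission (LSOA), introduced by Mo et al. (2026). LSOA solves a regularized mean-demand plan at each request and accepts when the planned service fraction reaches a threshold $\gamma$. Mo et al. bound the loss from selecting $\gamma$ on $D$ validation days by a term of order $RCT/\sqrt D$. Here $R$ is the largest reward, $C$ is the fleet size, and $T$ is the number of intervals. With their two validation days and 19 candidates, this bound exceeds the largest possible revenue. Yet in their synthetic study, moving from two days to twenty raises the calibration gain only from 4.93% to 5.08%.

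A small example shows the difficulty. One region has 1,000 vehicles and expects 1,000 identical requests per interval. Each ride lasts one interval and pays more than the regularization parameter, and the plan looks one interval ahead. With $b$ idle vehicles, the planned fraction is $b/1001$. Under $\gamma=1/4$, the idle count falls to about 250 and stays near that level. The policy thus steers the planned fraction toward its own threshold. A slightly different stream reverses many decisions, so an argument based on decisions rarely changing cannot succeed. Revenue also cannot be determined by comparison with the optimum, because a quarter of the fleet stands idle.

We therefore ask two questions. On a given network, does a large fleet make one day of data sufficient? If so, what can make this fail?

The paper has three main results.

1. **A revenue limit.** Fix the network and horizon, and scale piecewise constant demand with the fleet. At every threshold in $(0,1)$ that is not a tie, LSOA has a unique limiting dispatch path (Proposition 1). Revenue per vehicle converges uniformly on compact sets of such thresholds (Theorem 1).

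2. **Calibration from one day.** In the same setting with Poisson demand, one day can serve as both history and validation. For each $\varepsilon>0$, the loss against the best threshold in the set with known demand exceeds $\varepsilon C$ with exponentially small probability. The guarantee tolerates a small relative change in demand between validation and operation (Theorem 2).

3. **Two failures of averaging.** At a tie, the location of one vehicle can change revenue by order $C$ on a fixed network (Proposition 2). Without ties, $O(\log C)$ regions and intervals suffice to make the validation bound of Mo et al. tight up to a factor of order $\log C$ (Theorem 3). Both constructions use exact forecasts.

The benchmark throughout is the best threshold, which may earn less than the optimal policy. We do not obtain a rate for the $o(C)$ loss.

## 2. Literature review

Our question draws on two streams of work.

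### 2.1. Re-solving and learning in large markets

Policies that re-solve a mean-demand plan can have bounded revenue loss when resources are used once (Jasin and Kumar 2012, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Feng et al. (2026) study online allocation from a single sample. For relocating trucks, Chandrasekaran (2026) establishes fluid optimality of a dual-price rule under subcriticality and nondegeneracy assumptions. These analyses compare a policy with an optimal benchmark. LSOA can remain a constant fraction below that benchmark, so we must determine its limit from its dynamics.

Data-driven algorithm design bounds the number of independent instances needed to tune a parameter (Gupta and Roughgarden 2017, Balcan et al. 2018). We hold that number at one and enlarge the instance.

### 2.2. Limits of discontinuous controls

Scaled systems with discontinuous drifts approach solutions of a differential inclusion (Gast and Gaujal 2012). Our compactness argument follows this standard method. The harder issue is whether the solution is unique.

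Subgradient flows, including Max-Weight dynamics, are nonexpansive (see Sharifnassab et al. 2020). Threshold admission instead composes two nonlinear maps, one from supply to prices and one from prices to acceptance rates. For such doubly nonlinear systems, classical uniqueness results require one map to be linear (Colli and Visintin 1990) or the energy to be smooth (Mielke and Theil 2004). Neither condition holds for LSOA. Even linear relay systems can have extra solutions whose switching times accumulate (Pogromsky et al. 2003).

We borrow the relative-energy idea of Dafermos (1979), which compares an arbitrary solution with a regular one. We construct the regular solution from a batch problem and handle degeneracy by induction over the orders at which its multipliers vanish.

### 2.3. Differences from key references

Mo et al. (2026) is the closest work, and the model and policy are theirs. Their Theorem 1 covers a finite candidate set and any distribution of days, but its loss per vehicle does not decrease with $C$. Their Theorem 3 assumes a margin condition, and its bound grows faster than $C$ when demand scales with the fleet and the number of historical days is fixed. Under proportional scaling and away from ties, we show that both losses per vehicle vanish with one day of data. They also leave open calibration under changing demand. Theorem 2 answers this for small relative changes in a large market.

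## 3. Problem description

### 3.1. Requests and vehicles

Time is measured in planning intervals, and the day is $[0,T)$ for an integer $T$. There are finitely many regions $s$ and request types $z$. Type $z$ has origin $o_z$, destination $d_z$, reward $r_z\in[0,R]$, and integer duration $\ell_z\ge1$. All $C$ vehicles start idle.

A request at time $t$ can be accepted if its origin has an idle vehicle and $t+\ell_z\le T$. That vehicle next becomes idle at $d_z$ at time $t+\ell_z$. Rejected requests leave, and vehicles move only with passengers.

A right-continuous step function $\kappa$ with finitely many steps assigns each time to a demand context $j$. Each context has positive duration. On a *Poisson day*, the types arrive as independent Poisson processes whose rates depend only on the context.

### 3.2. Planning and admission

LSOA estimates each rate by the count observed in its context divided by the time observed in that context. Both totals include the historical data and the current day so far. Rejected requests are counted, so the estimates do not depend on the threshold.

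Fix a window length $L$ and a regularization parameter $\theta>0$. At time $t$, the plan has intervals $0\le\tau<\min\{L,\lceil T-t\rceil\}$. Its service arcs are the pairs $a=(z,\tau)$ with $t+\tau+\ell_z\le T$, and we write $r_a=r_z$. Let $q_a$ be the estimated number of type-$z$ requests in $[t+\tau,t+\tau+1)$. Let $b_{s,\tau}$ count the vehicles that are idle in region $s$ or due there by $t+\tau$. The plan is

$$
\Phi(b,q)=\max\{F(x,q): Mx\le b,\ 0\le x\le q\},\qquad
F(x,q)=\sum_a\Big[(r_a+\theta)x_a-\frac{\theta x_a^2}{q_a}\Big], \tag{1}
$$

where terms with $q_a=0$ are zero and

$$
M_{(s,\tau'),(z,\tau)}=\mathbf 1\{o_z=s,\ \tau\le\tau'\}-\mathbf 1\{d_z=s,\ \tau+\ell_z\le\tau'\}.
$$

Strict concavity gives a unique maximizer $x(b,q)$. A current request of type $z$ adds one unit to $q_{z,0}$ and has planned fraction

$$
y=\frac{x_{z,0}(b,q+e_{z,0})}{1+q_{z,0}}, \tag{2}
$$

where $e_{z,0}$ is a unit vector. This is the merged-arc form in Section EC.1.3 of Mo et al. LSOA accepts exactly when $t+\ell_z\le T$ and $y\ge\gamma$, for a fixed $\gamma\in(0,1)$. Acceptance is then feasible, because $y=0$ when the origin has no idle vehicle.

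### 3.3. Calibration and ties

Let $W(\gamma)$ be the revenue of a given day under threshold $\gamma$. Calibration selects a maximizer $\widehat\gamma$ of mean validation revenue over a candidate set $\Gamma$. Let $\widehat V(\gamma)$ be the expected revenue on a new day, conditional on the history. Let $V(\gamma)$ be the expected revenue when the plan uses the true rates.

Define the shifted rewards

$$
\tilde r_z=r_z+\theta(1-2\gamma).
$$

We call $\gamma$ a **tie** if $\sum_z\sigma_z\tilde r_z=0$ for some nonzero vector $\sigma$ with entries in $\{-1,0,1\}$.

For Lebesgue-almost every reward vector, distinct sets of types of equal size have different total rewards. A tie then requires $\sum_z\sigma_z\ne0$, and each such $\sigma$ determines one value of $\gamma$. Hence there are only finitely many ties. Likewise, any fixed finite grid contains no tie for almost every reward vector.

## 4. Calibration and revenue guarantees

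Section 4.1 identifies the limiting dispatch path. Sections 4.2 and 4.3 derive its consequences for revenue and calibration.

**Assumption 1 (Large fleet on a fixed network).** The regions, types, $T$, $L$, $\theta$, and $\kappa$ are fixed as $C\to\infty$. The initial share of vehicles in region $s$ tends to $c_s$. On the operating day, type $z$ has rate $C\alpha_{z,j}$ in context $j$, for fixed $\alpha_{z,j}\ge0$.

Write $\Lambda_z(t)=\int_0^t\alpha_{z,\kappa(v)}\,dv$ and $\lambda_z(t)=\alpha_{z,\kappa(t)}\mathbf 1\{t+\ell_z<T\}$.

### 4.1. The limiting dispatch path

Let $X_z(t)$ represent cumulative acceptances per vehicle, with $X(t)=0$ for $t\le0$. The corresponding supplies and forecasts are

$$
\begin{aligned}
b_{s,\tau}(t)&=c_s-\sum_{z:o_z=s}X_z(t)+\sum_{z:d_z=s}X_z(\min\{t,\,t+\tau-\ell_z\}),\\
q_{z,\tau}(t)&=\Lambda_z(t+\tau+1)-\Lambda_z(t+\tau).
\end{aligned} \tag{3}
$$

If $\lambda_z(t)>0$, then $q_{z,0}(t)>0$, and we set $y_z(t)=x_{z,0}(b(t),q(t))/q_{z,0}(t)$. A **fluid path** is a Lipschitz function $X$ with $b\ge0$ such that, for almost every $t$,

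$$
0\le\dot X_z\le\lambda_z,\qquad
\dot X_z=\lambda_z\ \text{ if }y_z>\gamma,\qquad
\dot X_z=0\ \text{ if }y_z<\gamma. \tag{4}
$$

Condition (4) does not specify the acceptance rate when $y_z=\gamma$. Several types can be in this position at once.

Fix $t_0<T$, and let $U(h)=X(t_0+h)-X(t_0)$, restricted to the types with $\lambda_z(t_0)>0$. Let $B$ consist of the columns $(z,0)$ of $M$ for these types. For small $h>0$, equation (3) gives $b(t_0+h)=f(h)-BU(h)$, where

$$
f_{s,\tau}(h)=b_{s,\tau}(t_0)+\sum_{z:d_z=s,\ \ell_z>\tau}\big[X_z(t_0+h+\tau-\ell_z)-X_z(t_0+\tau-\ell_z)\big]. \tag{5}
$$

For $h\le1$, the function $f$ depends only on the path up to $t_0$.

**Proposition 1 (Uniqueness of the fluid path).** *If $\gamma\in(0,1)$ is not a tie, there is exactly one fluid path $X^\gamma$. For every $t_0<T$ and all sufficiently small $h>0$, its increment $U(h)$ is optimal in*

$$
\max_{U,x}\big\{\tilde r^{\top}U+F(x,q(t_0+h)):\ BU+Mx\le f(h),\ 0\le U\le h\lambda(t_0),\ 0\le x\le q(t_0+h)\big\}. \tag{6}
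$$

*Proof.* See Section EC.2. □

Over a short period, a large fleet therefore acts as if it had collected the requests and dispatched them in one batch. The threshold enters that batch as a bonus of $\theta(1-2\gamma)$ per ride.

### 4.2. Revenue on a typical day

Call a day with $C$ vehicles **$\delta$-typical** if:

- the initial count in each region $s$ is within $\delta C$ of $Cc_s$;
- for all $z$ and $t$, the number of type-$z$ requests by time $t$ is within $\delta C$ of $C\Lambda_z(t)$;
- at every request, each rate used by the plan is within $\delta C$ of the corresponding $C\alpha_{z,j}$.

Set $w(\gamma)=r^\top X^\gamma(T)$.

**Theorem 1 (Uniform revenue limit).** *Under Assumption 1, let $\Gamma\subset(0,1)$ be compact and contain no tie. Then $w$ is continuous on $\Gamma$. For every $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-typical day with $C\ge1/\delta$ satisfies*

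$$
\sup_{\gamma\in\Gamma}|W(\gamma)-Cw(\gamma)|\le\varepsilon C.
$$

*Proof.* See Section EC.3. □

The statement is deterministic. Within the stated tolerances, the arrival order and the forecast errors may be adversarial.

In the introductory example with $T\ge2$, the fluid path accepts during the first $1-\gamma$ of each interval before time $T-1$. Hence $w(\gamma)=r(1-\gamma)(T-1)$, and the threshold affects revenue at first order. The planned fraction equals $\gamma$ throughout $[1-\gamma,T-1)$. The margin condition of Mo et al. therefore cannot hold in this example with a constant independent of $C$.

### 4.3. Calibration from one day

**Theorem 2 (One day of data).** *Under Assumption 1 with a Poisson operating day, let $\Gamma\subset(0,1)$ be nonempty, compact, and free of ties. For every $\varepsilon>0$ there are $\delta,\beta>0$ for which the following holds at all large $C$.*

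*Suppose the operator has one historical day and one validation day, possibly the same day. These data are independent of the operating day, and each is a Poisson day with rates within $\delta C$ of $C\alpha$. With probability at least $1-e^{-\beta C}$,*

$$
\widehat V(\widehat\gamma)\ge\sup_{\gamma\in\Gamma}V(\gamma)-\varepsilon C
\qquad\text{and}\qquad
\sup_{\gamma\in\Gamma}|\widehat V(\gamma)-V(\gamma)|\le\varepsilon C .
$$

*If $\Gamma$ is finite and $w$ has a unique maximizer on it, the constants can be chosen so that, on the same event, $\widehat\gamma$ maximizes both $\widehat V$ and $V$ exactly.*

*Proof.* Let $\delta_1$ be the tolerance in Theorem 1 for error $\varepsilon/6$. Call a stream close if all its cumulative counts stay within $\delta_2C$ of $C\Lambda$. The denominator of each rate estimate is at least the duration of its context, and each context is a finite union of intervals. For small $\delta_2$ and large $C$, a close stream run with a close history, or with the true rates, is therefore $\delta_1$-typical.

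Take $\delta=\delta_2/(2T)$. By the exponential maximal inequality for Poisson processes, each stream fails to be close with probability exponentially small in $C$.

Suppose the historical and validation streams are close. Validation revenue is then uniformly within $\varepsilon C/6$ of $Cw$, so $w(\widehat\gamma)\ge\max_\Gamma w-\varepsilon/3$. Since revenue never exceeds $RCT$, both $\widehat V$ and $V$ are uniformly within $\varepsilon C/3$ of $Cw$ for large $C$. This proves both inequalities. For the last claim, reduce $\varepsilon$ below the gap between the two largest values of $w$ on $\Gamma$. □

In a large market on a fixed network, reusing the history for validation thus causes no first-order overfitting, even over a continuum of thresholds.

## 5. Limits of averaging

We now show that neither the exclusion of ties nor the fixed size of the problem can be dropped.

### 5.1. Revenue at a tie

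**Proposition 2 (A random revenue limit).** *There is a three-region Poisson instance satisfying Assumption 1, with $\theta=1$ and $L=2$, in which $\gamma=3/4$ is a tie and the following holds. If the plan uses the true rates, then as $C\to\infty$ through odd values, $W(3/4)/C$ converges in distribution to*

$$
\frac{14}{5}+
\begin{cases}
1/30&\text{with probability }e^{-1/3},\\
1/40&\text{with probability }1-e^{-1/3}.
\end{cases}
$$

*Proof.* See Section EC.4.2. □

In this instance, the policy uses low-reward rides to balance two regions. How often it does so depends on whether their combined number of vehicles is even or odd.

### 5.2. Calibration on a growing network

**Theorem 3 (Validation loss in a large fleet).** *Fix $0<\gamma_1<\gamma_2<1$, $\theta=1$, and $L=2$. There is $c_0>0$ such that, for every $D\ge1$, there are Poisson instances with arbitrarily large fleets $C$ that have the following properties when the plan uses the true rates.*

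1. *The numbers of regions, types, and intervals are $O(\log C)$, and neither threshold is a tie.*
2. *Rewards are at most $7$, and daily revenue is at most $10C$.*
3. *Calibration over $\{\gamma_1,\gamma_2\}$ on $D$ independent days gives*

$$
\mathbb P\Big(V(\widehat\gamma)\le\max\{V(\gamma_1),V(\gamma_2)\}-c_0\,\frac{C}{\sqrt D}\Big)\ge c_0 .
$$

*Proof.* See Section EC.4.3. □

The construction uses a feature noted in the hub example of Mo et al.: the plan can count on a later ride that will in fact miss its connection. Each vehicle expected on that ride causes a second vehicle to be held back. Both reach the hub late, so one extra vehicle becomes two. After order $\log C$ such stages, a fluctuation among a fixed number of early requests has spread to a constant fraction of the fleet.

## 6. Conclusion and Discussion

On a fixed network and away from ties, a large fleet can replace a large sample for both forecasting and calibration. Many individual decisions remain sensitive to noise, but their totals follow a unique path. Fleet size alone does not guarantee this, since a logarithmic number of hub connections can amplify a small fluctuation to the scale of the market.

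The guarantees are asymptotic, and we report no numerical study. They do not directly cover the experiments of Mo et al., which have finite fleets and, in the synthetic study, repeated rewards. An arbitrarily small generic perturbation of the rewards used in the plan removes all ties from a finite grid. The results then apply to the perturbed policy, because the proof gives convergence of the accepted count of every type. A rate of convergence remains open, as does a description of the limit at ties.

---

# Electronic Companion

## EC.1. Plans and their limits

**Lemma EC.1.** *On the set of $(b,q)$ for which (1) is feasible, $\Phi$ is Lipschitz, and $x(b,q)$ is continuous and positively homogeneous of degree one. The matrix $M$ is totally unimodular.*

*Proof.* By Hoffman (1952), a nonempty polyhedron with a fixed constraint matrix is Lipschitz in its right-hand side in Hausdorff distance. The function $F$ is Lipschitz on $\{0\le x\le q\}$, since its partial derivatives are bounded there. Thus $\Phi$ is Lipschitz. A limit of maximizers is feasible and attains the limiting value, so uniqueness gives continuity. Homogeneity follows by scaling (1).

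Form a tree by joining each node $(s,\tau)$ to $(s,\tau+1)$, and the last node of each region to a common terminal. Column $(z,\tau)$ of $M$ is the signed incidence vector of the tree path from $(o_z,\tau)$ to $(d_z,\tau+\ell_z)$, or to the terminal if that node lies beyond the window. Hence $M$ is a network matrix, and network matrices are totally unimodular (Schrijver 1986, Section 19.3). □

**Lemma EC.2.** *Let $C_k\to\infty$, $\delta_k\to0$, and $\gamma_k\to\gamma\in(0,1)$. Let $X^k$ be the cumulative acceptances under $\gamma_k$ on a $\delta_k$-typical day with $C_k$ vehicles. A subsequence of $X^k/C_k$ converges uniformly to a fluid path for $\gamma$.*

*Proof.* On any interval, the increment of $X^k_z/C_k$ lies between $0$ and $\int\lambda_z+2\delta_k$. Helly's theorem gives a subsequential limit $X$ that is Lipschitz, with $X(0)=0$ and $0\le\dot X\le\lambda$. Convergence is uniform because the functions are monotone and the limit is continuous.

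The scaled supplies and forecasts converge uniformly to (3). Simultaneous requests do not affect this, since there are at most $2\delta_kC_k$ of each type. In particular, $b\ge0$.

Take a noninteger $t$ with $\lambda_z(t)>0$ and $y_z(t)>\gamma$. By Lemma EC.1, the fractions (2) converge uniformly to $y_z$ near $t$. For large $k$, every type-$z$ request in a fixed neighborhood of $t$ is therefore accepted. Hence $\dot X_z=\lambda_z$ almost everywhere in that neighborhood. If $y_z(t)<\gamma$, all these requests are rejected instead. This proves (4). □

## EC.2. Proof of Proposition 1

Existence follows by applying Lemma EC.2 to days with exact forecasts and cumulative counts $\lfloor C\Lambda_z(t)\rfloor$.

For uniqueness, we use two standard facts (Bochnak et al. 1998, van den Dries 1998).

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function $\varphi$ on $(0,\epsilon)$ is, after shrinking $\epsilon$, a convergent power series in $t^{1/d}$ for some integer $d\ge1$.

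In particular, such a function is continuously differentiable, monotone, and of constant sign near zero. Unless it vanishes identically there, it is asymptotic to a nonzero multiple of $t^k$ for some $k\ge0$, and

$$
\dot\varphi/\varphi=k/t+O(t^{1/d-1}). \tag{EC.1}
$$

**Lemma EC.3.** *Suppose $\gamma$ is not a tie, $X$ is a fluid path, and the function $f$ in (5) is semialgebraic on a right neighborhood of zero. There is a semialgebraic optimal solution $\bar U$ of (6), depending on $X$ only through $f$, such that $U=\bar U$ on a right neighborhood of zero.*

*Proof.* Write $t$ for the elapsed time $h$, and $q(t)$ for $q(t_0+t)$. We work on $(0,\epsilon)$ and shrink $\epsilon$ finitely many times. The letter $K$ denotes constants independent of $t$.

On this interval, the plan's index sets and $\lambda$ are constant and $q$ is affine. Delete the arcs with $q_a\equiv0$. Each remaining $q_a$ is positive, and it either has a positive limit at zero or is increasing. Thus $-\dot q_a/q_a\le K$. Also $q_{z,0}(0)>0$ for every component $z$ of $U$.

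Write the constraints of the plan as

$$
Gx+PU\le\phi(t),\qquad
G=\begin{pmatrix}M\\ I\\ -I\end{pmatrix},\quad
P=\begin{pmatrix}B\\0\\0\end{pmatrix},\quad
\phi=\begin{pmatrix}f\\ q\\0\end{pmatrix}.
$$

An optimal plan has multipliers $\mu\ge0$ that satisfy $\nabla_xF=G^\top\mu$ and complementary slackness. Put $\nu=\tilde r-P^\top\mu$. Stationarity on arc $(z,0)$ gives

$$
\nu_z=2\theta(y_z-\gamma)+\mu_z^+-\mu_z^-, \tag{EC.2}
$$

where $\mu_z^+$ and $\mu_z^-$ belong to the upper and lower bounds of that arc. They can be positive only at $y_z=1$ and $y_z=0$, respectively. Hence $\nu_z$ has the sign of $y_z-\gamma$. Condition (4) therefore says that $\dot U$ maximizes $\nu^\top v$ over $0\le v\le\lambda$.

**Step 1: A regular solution.** Problem (6) is feasible because $f\ge0$, and its feasible set is compact. Its objective gradient is bounded uniformly in $t$. By Carathéodory's theorem, its multipliers can be supported on linearly independent constraint rows, so they can also be taken uniformly bounded.

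Select a bounded semialgebraic solution $(\bar U,\bar x,\bar\mu)(t)$ of its optimality conditions. Let $\bar\omega=\phi-G\bar x-P\bar U$ be the slack, and define $\bar\nu$ and $\bar y$ as above. Then $\bar x$ is the optimal plan given $\bar U$, with multipliers $\bar\mu$. Moreover, $\bar U$ maximizes $\bar\nu^\top v$ over $0\le v\le t\lambda$.

The functions $\bar U_z$ and $t\lambda_z-\bar U_z$ are nonnegative and monotone, and they tend to zero as $t\downarrow0$. Both are therefore nondecreasing, so $0\le\dot{\bar U}\le\lambda$. The sign of $\bar\nu_z$ is constant. A positive sign gives $\bar U_z\equiv t\lambda_z$, and a negative sign gives $\bar U_z\equiv0$. Thus $\bar U$ also satisfies (4). With $u=U-\bar U$, it follows that

$$
(\bar\nu-\nu)^\top\dot u\le0\quad\text{almost everywhere.} \tag{EC.3}
$$

**Step 2: A relative energy.** Let $x(t)$ and $\omega(t)$ be the optimal plan and its slack along $U$, and put $\xi=x-\bar x$. By Lemma EC.1, $u$ and $\xi$ are continuous and tend to zero as $t\downarrow0$.

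Let $Q_t(\zeta)=\theta\sum_a\zeta_a^2/q_a(t)$. Since $F(\bar x+\zeta,q)=F(\bar x,q)+\bar\mu^\top G\zeta-Q_t(\zeta)$, we have

$$
\begin{aligned}
\mathcal E(t,v)&:=F(\bar x,q)-\bar\mu^\top Pv-\Phi\big(f-B(\bar U+v),q\big)\\
&=\min_\zeta\big\{Q_t(\zeta)-\bar\mu^\top(G\zeta+Pv):\ G\zeta+Pv\le\bar\omega\big\}.
\end{aligned} \tag{EC.4}
$$

Let $\mathcal I$ index the multipliers $\bar\mu_i$ that are positive on $(0,\epsilon)$. The others vanish identically. For $i\in\mathcal I$ we have $\bar\omega_i=0$, so $\omega_i=-(G\xi+Pu)_i\ge0$. Therefore

$$
E(t):=\mathcal E(t,u(t))=Q_t(\xi)+\sum_{i\in\mathcal I}\bar\mu_i\omega_i\ge0. \tag{EC.5}
$$

By the first line of (EC.4) and Lemma EC.1, $E$ is locally Lipschitz on $(0,\epsilon)$ and $E(0+)=0$.

The function $\mathcal E(t,\cdot)$ is convex and has subgradient $\bar\nu(t)-\nu(t)$ at $u(t)$. For $t'<t$, this gives

$$
E(t)\le\mathcal E(t,u(t'))+(\bar\nu(t)-\nu(t))^\top(u(t)-u(t')).
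$$

We claim that $\xi(t')$ is feasible in the minimum defining $\mathcal E(t,u(t'))$. If $\bar\omega_i(0+)=0$, then $\bar\omega_i$ is nondecreasing, so constraint $i$ only relaxes between $t'$ and $t$. If $\bar\omega_i(0+)>0$, the constraint holds for small $\epsilon$ because $\xi$ and $u$ tend to zero. Hence

$$
\mathcal E(t,u(t'))\le Q_t(\xi(t'))+\sum_{i\in\mathcal I}\bar\mu_i(t)\,\omega_i(t').
$$

Combine the last two inequalities, subtract $E(t')$, divide by $t-t'$, and let $t'\uparrow t$. Using (EC.3) and $-\dot q_a/q_a\le K$, we obtain

$$
\dot E\le KE+\sum_{i\in\mathcal I}\dot{\bar\mu}_i\,\omega_i\quad\text{almost everywhere.} \tag{EC.6}
$$

**Step 3: The energy controls the dispatch difference.** Equation (EC.5) gives $|\xi|\le K\sqrt E$. Put $\mu^0=\bar\mu(0+)$, and define

$$
\mathcal I_0=\{i:\mu_i^0>0\},\qquad \mathcal M=\{z:\tilde r_z=(P^\top\mu^0)_z\}.
$$

The fractions $y_z$ and $\bar y_z$ have the same limit at zero. If that limit is $\gamma$, then (EC.2) gives $z\in\mathcal M$. For $z\notin\mathcal M$, both fractions therefore lie strictly on the same side of $\gamma$ near zero, and (4) gives $u_z=0$.

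For $i\in\mathcal I_0$, equation (EC.5) gives $\omega_i\le KE$. Hence $|(Pu)_i|\le\omega_i+|(G\xi)_i|\le K\sqrt E$.

The submatrix of $P$ with rows $\mathcal I_0$ and columns $\mathcal M$ has trivial kernel. Otherwise, total unimodularity and Cramer's rule would give a nonzero kernel vector $\sigma$ with entries in $\{-1,0,1\}$. Extending it by zeros, we would have $\tilde r^\top\sigma=(\mu^0)^\top P\sigma=0$, which makes $\gamma$ a tie. Consequently,

$$
|u|\le K\sqrt E,\qquad\text{and hence}\qquad \omega_i\le K\sqrt E\ \text{ for all }i\in\mathcal I. \tag{EC.7}
$$

**Step 4: Induction over the orders of the multipliers.** For $i\in\mathcal I$, let $k_i$ be the exponent of $\bar\mu_i$ in (EC.1). List zero and the distinct positive exponents as $0=p_0<p_1<\dots<p_N$.

Fix $n\le N$. If $k_i\le p_n$, then (EC.1) bounds $\dot{\bar\mu}_i\omega_i$ by $(p_n/t+g(t))\bar\mu_i\omega_i$ for an integrable $g\ge0$. If $k_i\ge p_{n+1}$, then (EC.7) bounds it by $Kt^{p_{n+1}-1}\sqrt E$. After enlarging $g$, inequality (EC.6) becomes

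$$
\dot E\le\Big(\frac{p_n}{t}+g(t)\Big)E+Kt^{p_{n+1}-1}\sqrt E, \tag{EC.8}
$$

where the last term is absent if $n=N$.

We prove by induction that $E=o(t^{p_n})$. This holds for $n=0$. Assume it for $n$, and put

$$
Y(t)=E(t)\,t^{-p_n}\exp\Big(-\int_0^tg\Big),
$$

so that $Y(0+)=0$. If $n<N$, then (EC.8) gives $\dot Y\le Kt^{p_{n+1}-1-p_n/2}\sqrt Y$. Integrating the derivative of $\sqrt{Y+\iota}$ and letting $\iota\downarrow0$ yields $\sqrt Y\le Kt^{p_{n+1}-p_n/2}$. Thus $E=O(t^{2p_{n+1}})=o(t^{p_{n+1}})$, which completes the induction.

At $n=N$, inequality (EC.8) gives $\dot Y\le0$. Hence $E\equiv0$, and (EC.7) gives $u\equiv0$. □

**Completion of the proof.** Every fluid path is semialgebraic on a right neighborhood of every $t_0<T$. We show this by induction on $\lfloor t_0\rfloor$. The function $f$ in (5) involves $X$ only just to the right of the times $t_0-1,t_0-2,\dots$. There $X$ is either zero or semialgebraic by the induction hypothesis. Lemma EC.3 then gives the claim at $t_0$, together with the optimality of $U(h)$ in (6).

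Now suppose two fluid paths differ, and let $[0,t_0]$ be the largest initial interval on which they agree. They have the same $f$ at $t_0$. By Lemma EC.3, both increments equal $\bar U$ on a right neighborhood of zero, which contradicts the choice of $t_0$. □

## EC.3. Proof of Theorem 1

Take any sequences as in Lemma EC.2 with $\gamma_k\to\gamma\in\Gamma$. By Proposition 1, every subsequential limit is $X^\gamma$. The revenues of these days therefore satisfy

$$
W_k(\gamma_k)/C_k\to w(\gamma). \tag{EC.9}
$$

To prove continuity, let $\gamma_k\to\gamma$ within $\Gamma$. Apply (EC.9) at each fixed $\gamma_k$ to choose a $(1/k)$-typical day with $C_k\ge k$ and $|W_k(\gamma_k)/C_k-w(\gamma_k)|\le1/k$. Applying (EC.9) to these days gives $w(\gamma_k)\to w(\gamma)$.

If the uniform bound failed for some $\varepsilon$, there would be $(1/k)$-typical days with $C_k\ge k$ and thresholds $\gamma_k\in\Gamma$ such that $|W_k(\gamma_k)/C_k-w(\gamma_k)|>\varepsilon$. A convergent subsequence of $\gamma_k$ would contradict (EC.9) and continuity. □

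## EC.4. Constructions

In this section $\theta=1$, $L=2$, and the plan uses the true rates. The marginal objective value of a planned ride with reward $r$ lies in $[r-1,r+1]$. Durations equal one unless stated otherwise.

### EC.4.1. Bursts

A *burst* is a type with a constant rate during a period of length $0.1$ and zero rate at other times. Let $m$ denote its remaining mean count. We say that a burst *drains* a stock of vehicles if a request is accepted exactly when the remaining stock is at least $\gamma(1+m)$. By (2), a burst with reward above one drains the idle vehicles at its origin when no other planned ride interacts with it and no vehicle arrives there during the burst.

**Lemma EC.4.** *Suppose a burst of mean $n$ drains a stock of at most $n$ vehicles. The leftover stock is at most a random variable $\eta$ that depends only on the burst's arrivals and satisfies $\mathbb E\eta\le1+2\sqrt n$.*

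*Proof.* Let $N(m)$ count the arrivals whose remaining mean is less than $m$. This is a unit-rate Poisson process. Put $\eta=1+\sup_{m\le n}|N(m)-m|$. If no request is rejected, the leftover is at most $n-N(n)$. If the last rejection occurs at $m$, the stock is then below $1+m$, and the next $N(m)$ requests are accepted. In both cases the leftover is at most $\eta$. Doob's $L^2$ inequality gives the bound on its mean. □

### EC.4.2. Proof of Proposition 2

Take $T=6$. Regions A and B each start with $(C-1)/2$ vehicles, and region O starts with one. The bursts are as follows.

| Start | Routes | Reward | Mean per route |
|---|---|---|---|
| 0 | O→A | 2 | $C$ |
| 3 | A→B and B→A | 4 | $C/10$ |
| 3 | A→B and B→A | 1/2 | $C/10$ |
| 4.2 | A→A and B→B | 2 | $2C$ |

The threshold $3/4$ is a tie because reward $1/2$ has shifted value zero. The first burst drains the vehicle at O, accepting only when $m\le1/3$. That vehicle therefore reaches A with probability $1-e^{-1/3}$.

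With probability tending to one, each burst at time 3 has at most $C/8$ arrivals. On this event, A and B each keep at least $C/4-1/2$ idle vehicles, while their planned departures in interval zero are at most $C/5+1$. For large $C$, the interval-zero vehicle constraints are slack.

In interval one, the plan assigns the entire supplies $v_{\rm A}$ and $v_{\rm B}$ to local rides. Their marginal values are $3-v_{\rm A}/C$ and $3-v_{\rm B}/C$. These differ by at most one, so all rides with reward 4 are planned in full and accepted.

Consider a request from A to B with reward $1/2$. The two planned flows with reward 4 cancel. Let $y$ and $y'$ be the planned low-reward fractions from A and from B. They are the projections onto $[0,1]$ of

$$
\frac34+\frac{v_{\rm A}-v_{\rm B}}{2C}\qquad\text{and}\qquad\frac34-\frac{v_{\rm A}-v_{\rm B}}{2C}.
$$

With $e=(b_{{\rm A},1}-b_{{\rm B},1})/2$, flow balance gives

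$$
(v_{\rm A}-v_{\rm B})/2=e-y-m(y-y').
$$

If $v_{\rm A}\ge v_{\rm B}$, then $y\ge3/4\ge y'$, and so $e\ge3/4$. If $v_{\rm A}<v_{\rm B}$, then $y<3/4<y'$, and so $e<3/4$. The request is thus accepted exactly when $e\ge3/4$. By symmetry, a low-reward request from B is accepted exactly when $e\le-3/4$.

Measure time by the elapsed mean count of one burst. On the event above, $e$ follows a birth–death chain for time $C/10$. The chain has rate one in each direction and an additional rate one toward zero when $|e|\ge3/4$.

If the vehicle stayed at O, the chain lives on $\mathbb Z$ with stationary weights $2^{-|e|}$. The stationary probability of $|e|\ge3/4$ is then $2/3$. If the vehicle moved, the chain lives on $\mathbb Z+1/2$ with weights $2^{1/2-|e|}$, and this probability is $1/2$. By the ergodic theorem, low-reward revenue divided by $C$ converges in probability to $1/30$ and $1/40$ in the two cases.

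The rides with reward 4 contribute $4/5$ per vehicle in the limit. By Lemma EC.4, the final bursts contribute $2$. Adding these terms proves the proposition. □

### EC.4.3. Proof of Theorem 3

**One stage.** A stage of size $n$ starts with $u\le n$ idle vehicles at a feeder region S, $n$ at a reserve region A, and none at a hub H. No requests originate at the sink O. The stage lasts four intervals and has four bursts, each of mean $n$.

| Burst | Start | Route | Duration | Reward |
|---|---|---|---|---|
| 1 | 0 | A→H | 1 | 2 |
| 2 | 0.6 | S→H | 1 | $r\in\{3,5\}$ |
| 3 | 0.6 | A→H | 2 | 5 |
| 4 | 1.2 | H→O | 1 | 7 |

Consider a request in burst 1 after $v$ acceptances. The plan places bursts 1–3 in interval zero and burst 4 in interval one. Its vehicle constraints reduce to

$$
x_1+x_3\le n-v,\qquad x_2\le u,\qquad x_4\le v+x_1+x_2 .
$$

All marginal values are positive, so $x_2=u$, $x_3=n-v-x_1$, and $x_4=\min\{n,v+u+x_1\}$. While $v+u+x_1<n$, the derivative of the objective in $x_1$ is at least $1+6-6>0$. Afterward it is at most $3-4<0$. Hence $x_1=\min\{1+m,(n-u-v)_+\}$, and burst 1 drains a stock of $n-u$.

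Now let $v$ be the total accepted in burst 1. During bursts 2 and 3, burst 4 lies in planning interval zero, when the hub has no idle vehicle. These two bursts therefore drain stocks of $u$ and $n-v$. Only the $v$ vehicles of burst 1 reach the hub in time for burst 4, which drains them. No planning window used in this stage reaches the next one.

Let $\rho_1,\dots,\rho_4$ be the four leftovers, so that $v=n-u-\rho_1$. The number of vehicles at the hub when the stage ends is

$$
u'=2u+\rho_1-\rho_2-\rho_3+\rho_4,
$$

and $u'\le u+n\le2n$ by conservation of vehicles. The revenue of the stage is

$$
9n+(r-4)u-(4\rho_1+r\rho_2+5\rho_3+7\rho_4). \tag{EC.10}
$$

By Lemma EC.4, $\sum_i\rho_i\le\eta$ for a variable $\eta$ that depends only on this stage's arrivals and has $\mathbb E\eta\le12\sqrt n$.

**A cascade.** For $j=0,\dots,k-1$, start a stage of size $n_j=2^jn_0$ at time $4(j+1)$. Each stage has a fresh reserve, and its hub is the feeder of the next stage. Put $\Sigma=\sum_jn_j$ and $T=4(k+1)$. The first feeder is supplied by a seed burst at time zero, with mean $n_0$ and reward 2, from a region with $n_0$ vehicles.

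Let $u_j(\gamma)$ be the feeder stock at stage $j$. For all $j$ and $\gamma$,

$$
\Big|\frac{u_j(\gamma)}{n_j}-\frac{u_0(\gamma)}{n_0}\Big|\le\zeta:=\sum_{i<k}\frac{\eta_i}{2n_i},
\qquad \mathbb E\zeta\le\frac{21}{\sqrt{n_0}} .
$$

The variable $\zeta$ is independent of the seed. Put $g=\gamma_2-\gamma_1$. Fix $n_0$, independently of $k$, so large that $\mathbb P(\zeta\le g/16)\ge1/2$ and $2/n_0\le g/8$. Define

$$
Y=\frac1\Sigma\sum_j\big(u_j(\gamma_1)-u_j(\gamma_2)\big)\in[-1,1].
$$

Consider two seed events, each with a positive probability that depends only on $n_0$.

- *No request arrives.* Then $u_0=0$ under both thresholds.
- *Exactly $n_0$ requests arrive, all while $m\ge n_0-1$.* An acceptance requires a stock of at least $\gamma n_0$, and a rejection requires a stock below $\gamma(n_0+1)$. Hence $|u_0(\gamma)-(1-\gamma)n_0|\le1$.

When $\zeta\le g/16$, the first event gives $Y\le g/8$ and the second gives $Y\ge3g/4$. Thus $\operatorname{Var}Y\ge\psi^2$ for a constant $\psi\in(0,1]$ that is independent of $k$.

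**The instance.** Use two cascades on disjoint regions, one with $r=5$ and one with $r=3$. The plan separates across them, and the decisions do not depend on $r$. Their variables $Y$ and $Y'$ are therefore independent and identically distributed. By (EC.10), together they contribute

$$
\Sigma(Y-Y')+\mathcal R,\qquad \mathbb E|\mathcal R|=O(\sqrt\Sigma),
$$

to $W(\gamma_1)-W(\gamma_2)$.

Add a separate one-way route with reward 2, with $n'=\lfloor\psi\Sigma/(4\sqrt D)\rfloor$ vehicles at its origin, and with request rate $n'$ on $[T-2,T)$. Every request that can finish by $T$ sees the forecast $n'$. It is accepted exactly when at least $\gamma(1+n')$ vehicles remain. The expected number served is therefore $(1-\gamma)n'+O(\sqrt{n'})$. This route adds at most $2n'$ to the realized revenue difference between the thresholds.

The fleet size is $C=2(\Sigma+n_0)+n'\le5\Sigma$. There are $O(k)=O(\log C)$ regions, types, and intervals. By (EC.10), revenue is at most $20\Sigma+4n_0+2n'\le10C$.

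Finally, lower each reward by at most $1/C$ so that neither threshold is a tie. All reward comparisons used above are strict, so no decision changes for large $C$. At most $5C$ rides are served, so revenue changes by $O(1)$. We absorb this change in $\mathcal R$.

**The selection error.** Since $\mathbb E(Y-Y')=0$, for fixed $D$ and large $k$ we have

$$
V(\gamma_1)-V(\gamma_2)\ge2gn'-O(\sqrt\Sigma)\ge\frac{g\psi}{20}\,\frac{C}{\sqrt D}. \tag{EC.11}
$$

Let $S_D$ be the sum of $Y-Y'$ over the $D$ validation days. It is symmetric, with $\mathbb ES_D^2\ge2\psi^2D$ and $\mathbb ES_D^4\le48D^2$. The Paley–Zygmund inequality applied to $S_D^2$, together with symmetry, gives

$$
\mathbb P\big(S_D\le-\psi\sqrt D\big)\ge\psi^4/96 .
$$

On this event, the mean validation difference is at most

$$
-\frac{\psi\Sigma}{\sqrt D}+2n'+\overline{\mathcal R}\le-\frac{\psi\Sigma}{2\sqrt D}+\overline{\mathcal R},
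$$

where $\overline{\mathcal R}$ is the average remainder. By Markov's inequality, $\mathbb P\big(\overline{\mathcal R}\ge\psi\Sigma/(2\sqrt D)\big)\to0$ as $k\to\infty$. For all large $k$, calibration therefore selects $\gamma_2$ with probability at least $\psi^4/100$. Together with (EC.11), this proves the theorem with $c_0=\min\{g\psi/20,\ \psi^4/100\}$. □
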